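# THE TIME TRANSPORTATION PROBLEM WITH RANDOM TIMES AND ARBITRARY SUPPLIES AND DEMANDS

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Let supplies $a_1\ge\dots\ge a_m>0$ and demands $b_1\ge\dots\ge b_n>0$ be given, each family with sum 1. We consider the constraints

$$\sum_{j=1}^n x_{ij}=a_i,\qquad \sum_{i=1}^m x_{ij}=b_j,\qquad x_{ij}\ge 0 \tag{1.1}$$

and the following problem.

PROBLEM T. Find the minimum $t^*$ of $\max\{t_{ij}: x_{ij}>0\}$ under (1.1).

Grabowski [7] reduces Problem T to a classical transportation problem. The costs in his reduction may be exponentially large unless close bounds for $t^*$ are known. His lower bound $t'$ is the least time by which every line (row or column), taken alone, can be served. He asserts, without proof, that his bounds keep the costs small even in large problems. We ask when $t'$ is exact and what determines $t^*$ when it is not.

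Throughout, the times $t_{ij}$ are independent and exponential with mean 1. Any other common continuous distribution reduces to this one (Section 7). Write

$$\delta=\max(a_1,b_1).$$

In Section 3 we strengthen $t'$ to a bound $\hat t$ by testing also the $r$ largest rows together and the $s$ largest columns together, for all $r$ and $s$. We define a corresponding number $\theta$ which depends only on the supplies and demands.

In Section 4 we prove that, **for all $m$, $n$ and all supplies and demands**,

$$\theta-C\delta\ \le\ \mathbb E\hat t\ \le\ \mathbb E t^*\ \le\ \theta+C\delta\log(2+\theta/\delta), \tag{1.2}$$

with an absolute constant $C$ and with exponential tail bounds (Theorem 1). Thus $t^*/\theta\to1$ in probability whenever $\theta/\delta\to\infty$, and $\mathbb Et^*$ always has order $\theta+\delta$. Of the exponentially many conditions for feasibility, at most $2(m+n)$, chosen without looking at the times, locate the optimum to this accuracy.

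In Section 5 we prove that **$t^*=t'$ with probability tending to 1** if $\log m$ and $\log n$ are comparable, few lines are far below the average weight, and a Lindeberg-type condition of order $3/2$ holds (Theorem 2). For comparable $m$ and $n$, this includes supplies and demands sampled from any positive distributions with finite moments of order $3/2$.

In Section 6 we show that $t'$ cannot replace $\hat t$ in (1.2), that the logarithm in (1.2) is necessary, and that the exponent $3/2$ in the Lindeberg-type condition is sharp.

We now recall earlier work. Problem T goes back to Barsov [1], and algorithms were given, among others, by Hammer [8] and by Garfinkel and Rao [6].

The probabilistic theory has mostly concerned the assignment case $m=n$, $a_i=b_j=1/n$. Erdős and Rényi [4] found the threshold $(\log n)/n$ for a perfect matching. The hitting time theorem of Bollobás and Thomason [2] says, in our terms, that $t^*=t'$ with probability tending to 1 in this case. Pferschy [13] and Spivey [14] studied the mean and the higher moments of the bottleneck assignment value. Mayorga, Stepanov and Barrios [11] have recently used the random bipartite graph process in a max-plus transportation problem.

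For unequal data, Hassin and Zemel [9] gave conditions for feasibility under random capacities, and Chen, Zhang and Zhou [3] used weighted expansion of random graphs to ship most of the demand. The theorem of Park and Pham [12] applies to all data, but it locates a threshold only up to a logarithmic factor. We know of no earlier sharp estimate of $t^*$ that is uniform in the supplies and demands.

The counting of minimal obstructions and of empty rectangles comes from [4]. Lemma 4 is an instance of negative association [10].

**2. Notation, definitions and auxiliary properties.** Put $[r]=\{1,\dots,r\}$ and

$$a(I)=\sum_{i\in I}a_i,\quad b(J)=\sum_{j\in J}b_j,\quad A_r=\sum_{i>r}a_i,\quad B_s=\sum_{j>s}b_j.$$

Note that $r\delta\ge1-A_r$. The letters $c,C$ denote positive absolute constants, which may change from line to line. Each definition and statement about columns has a counterpart for rows.

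A cell $(i,j)$ is *open* at time $p$ if $t_{ij}\le p$. A rectangle $I\times J$ with no open cell is *closed*. For a set $J$ of columns, $N_p(J)$ is the set of rows having an open cell in $J$. We call $J$

- *deficient* at time $p$ if $a(N_p(J))<b(J)$;
- *short* at time $p$ if $a(N_p(J))<\min(b(J),1/2)$.

Let $\tau(J)$ be the first time at which $J$ is not deficient. The bound $t'$ of [7, Procedure 2] is the maximum of $\tau$ over single rows and single columns.

LEMMA 1. *The following are equivalent: $t^*>p$; some set of rows or of columns is deficient at time $p$; some such set is short at time $p$.*

Proof. By the supply–demand theorem [5], $t^*>p$ if and only if there is a closed rectangle with $a(I)+b(J)>1$. A deficient set gives such a rectangle. In such a rectangle one of the two weights, say $a(I)$, exceeds $1/2$. Then $a(N_p(J))\le1-a(I)<\min(b(J),1/2)$, so $J$ is short. Short sets are deficient. ∎

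LEMMA 2. (a) *For $N\subseteq[m]$ and $0<g<1$ there is $r\in\{0,\dots,m\}$ with*

$$|N\cap[r]|\le gr,\qquad a(N\setminus[r])\ge gA_r.$$

(b) *Let $s\ge0$ and $h\ge1$ be integers. If $j_l\ge s+hl$ for all $l$ in a set $Q$ of positive integers, then $\sum_{l\in Q}b_{j_l}\le B_s/h$.*

Proof. (a) Take the largest $r$ satisfying the first inequality. Then $|N\cap(r,k]|\ge g(k-r)$ for $r<k\le m$. With $a_{m+1}=0$,

$$a(N\setminus[r])=\sum_{k=r+1}^m(a_k-a_{k+1})\,|N\cap(r,k]|\ge gA_r.$$

(b) The number $b_{j_l}$ is at most the average of $b_j$ over $s+h(l-1)<j\le s+hl$, and these intervals are disjoint. ∎

Let $S_\pi$ be a random set containing each row independently with probability $\pi$. Put

$$f_j(\pi)=\mathbb P\big(a(S_\pi)<\min(b_j,1/2)\big),\qquad G(\pi)=\sum_jf_j(\pi).$$

Then $F^C(p)=G(1-e^{-p})$ is the expected number of single columns short at time $p$. Define $F^R$ likewise for rows, and let $F=F^R+F^C$. These functions are continuous and non-increasing, and $F(0)=m+n$. Since different columns are independent, and so are different rows,

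$$\mathbb P(t'\le p)\le\exp\big(-\max(F^R(p),F^C(p))\big). \tag{2.1}$$

We shall also use the fact that the cells open at time $p+q$ are distributed as the union of independent copies of those open at times $p$ and $q$.

LEMMA 3. *For $p\ge0$ we have $F(p+8\delta)\le F(p)/2$.*

Proof. By the preceding fact, it suffices to show that a column is short at time $8\delta$ with probability at most $1/2$. Let $\pi=1-e^{-8\delta}$. The variable $X=a(S_\pi)$ has mean $\pi$ and variance at most $\pi\delta$. If $8\delta\ge\log4$, Markov's inequality for $1-X$ gives $\mathbb P(X<1/2)\le1/2$. Otherwise $\pi\ge4\delta$, and

$$\mathbb P(X<\delta)\le\frac{\pi\delta}{(\pi-\delta)^2}\le\frac49.\qquad∎$$

LEMMA 4. *Let $q\le q'$, $|J|=l$ and $\pi=(1-e^{-q})e^{-(l-1)q'}$. For any numbers $y_j$,*

$$\mathbb P\Big(a\big(N_q(j)\setminus N_{q'}(J\setminus j)\big)<y_j\text{ for all }j\in J\Big)\le\prod_{j\in J}\mathbb P\big(a(S_\pi)<y_j\big).$$

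Proof. Each row belongs to at most one of the $l$ sets on the left, and to each with probability $\pi$. Different rows are independent. One row at a time, replace the $l$ membership indicators by independent indicators of mean $\pi$.

Given the other rows, the event is either impossible or requires the current row to avoid $k$ specified sets, for some $k\ge0$. Its conditional probability changes from $1-k\pi$ to $(1-\pi)^k$, so it does not decrease. After the last replacement the $l$ sets are independent. ∎

**3. A lower bound for minimum time.**

PROCEDURE 1.

1. Find $t'$.
2. For each $r$, merge rows $1,\dots,r$ into one row with supply $1-A_r$ and times $\min_{i\le r}t_{ij}$. Find the least time by which this row, taken alone, can be served. This is $\tau([r])$.
3. Do the same for columns $1,\dots,s$, for each $s$.
4. Let $\hat t$ be the largest of the numbers found.

By Lemma 1, $t'\le\hat t\le t^*$. Now define

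$$\theta_1=\min\{p:F(p)\le1\},$$

$$\theta_2=\max\Big(\{0\}\cup\Big\{\frac{\log s}{r}:B_s>sA_r\Big\}\cup\Big\{\frac{\log r}{s}:A_r>rB_s\Big\}\Big),$$

where $r\in[m]$ and $s\in[n]$, and put

$$\theta=\max(\theta_1,\theta_2).$$

In the assignment case, for instance, $F(p)=2ne^{-pn}$ and $\theta=(\log n+O(1))/n$.

PROPOSITION 1. *For $u\ge0$ we have $\mathbb P(\hat t\le\theta-u\delta)\le Ce^{-cu}$.*

Proof. We may assume that $u\ge2$ and $p=\theta-u\delta\ge0$. If $\theta=\theta_1$, Lemma 3 gives $F(p)\ge2^{\lfloor u/8\rfloor}$, and (2.1) applies.

Otherwise, by symmetry, $\theta=(\log s)/r$ with $s\ge2$ and $B_s>sA_r$. Then $A_r<1/2$, so $r\delta>1/2$. Let $J$ consist of the columns having no open cell in rows $[r]$ at time $p$. Columns belong to $J$ independently, with probability $e^{-pr}\ge e^{u/2}/s$. Put

$$Z=\sum_{j\in J}\min(b_j,b_s),\qquad w=b_s+B_s/s.$$

Then $\mathbb EZ=e^{-pr}sw\ge e^{u/2}w$ and $\operatorname{Var}Z\le w\,\mathbb EZ$. If the set of rows $[r]$ is not deficient, then $Z\le b(J)\le A_r<w$. By Chebyshev's inequality, this has probability at most $e^{u/2}/(e^{u/2}-1)^2$. ∎

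**4. An upper bound for minimum time.** In this section

$$p=\theta+x\delta,\qquad D=p/\delta,\qquad \lambda=\frac1{D^2\delta},\qquad N=N_p.$$

In Lemmas 5–7 we assume that

$$D\ge K,\qquad x\ge K\log D, \tag{4.1}$$

where $K$ is a sufficiently large absolute constant.

Sets of fewer than $\lambda$ columns will be controlled by $\theta_1$. For a larger short set, we shall show that its remaining columns are so sparse in the ordering of the demands that $\theta_2$ controls their weight.

LEMMA 5. *With probability at least $1-Ce^{-cx}$, every set $J$ of fewer than $\lambda$ columns satisfies*

$$a(N(J))\ge(1+1/D)\,b(J). \tag{4.2}$$

Proof. We may assume that $\lambda>1$, so that $\delta<D^{-2}$ and $p<1/D$. If $J$ is an inclusion-minimal set violating (4.2), comparison with $J\setminus j$ gives

$$a\big(N(j)\setminus N(J\setminus j)\big)<(1+1/D)b_j\qquad(j\in J).$$

Since $|J|p<1/D$, Lemma 4 bounds the probability that such a set exists by $\sum_{l\ge1}y^l/l!$, where

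$$y=\sum_j\mathbb P\big(a(S_\pi)<(1+1/D)b_j\big),\qquad \pi=(1-1/D)(1-e^{-p}).$$

Retain each element of $S_\pi$ independently with probability $1-2/D$. If $a(S_\pi)<(1+1/D)b_j$, then, by Markov's inequality, the retained weight is less than $b_j$ with conditional probability at least $1/D$. Hence $y\le D\,G((1-2/D)\pi)$. Moreover,

$$(1-2/D)\pi\ge1-e^{-p}-3\delta\ge1-e^{-(p-9\delta)}.$$

By Lemma 3 and (4.1),

$$y\le D\,F(p-9\delta)\le D\,2^{-\lfloor(x-9)/8\rfloor}\le e^{-cx}.\qquad∎$$

LEMMA 6. *With probability at least $1-Ce^{-cx}$ the following holds. Let $J$ be any set of $l\ge\lambda$ columns, with largest index $s$. Let $1/(3\delta)\le r\le m$ and $0<g\le1$. If $|N(J)\cap[r]|\le gr$, then*

$$\frac1r\log\frac{es}{l}\ \ge\ p(1-g)-\frac{g\log(e/g)}{l}-\frac{x\delta}{8}. \tag{4.3}$$

Proof. The right side decreases in $g$. It is therefore enough to treat $g=v/r$, where $v=|N(J)\cap[r]|$; for $g=0$ we read $g\log(e/g)$ as 0.

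Fix $l,r,v$, and take the largest $s\in\{l,\dots,n\}$, if any, for which (4.3) fails. A violation with these $l,r,v$ has probability at most

$$\binom sl\binom rv e^{-pl(r-v)}\le\exp\Big(l\log\frac{es}l+rg\log\frac eg-plr(1-g)\Big)\le e^{-xz/8},$$

where $z=lr\delta$. We have $z\ge l/3\ge1/3$ and $z\ge r/D^2$. As $x\ge32$,

$$e^{-xz/8}\le e^{-x/48}e^{-2z}\le e^{-x/48}e^{-l/3}e^{-r/D^2}.$$

Summing over the $r+1$ values of $v$ and over $l,r$ gives at most $CD^4e^{-x/48}$. Now use (4.1). ∎

LEMMA 7. *If the conclusions of Lemmas 5 and 6 hold, no set of columns is short at time $p$.*

Proof. Suppose that $J=\{j_1<j_2<\dots\}$ is short, so that

$$\alpha:=a(N(J))<\min(b(J),1/2).$$

We shall apply Lemma 2(a) to $N(J)$, and then (4.3) to the sets $\{j_1,\dots,j_l\}$.

*Case 1: $\alpha\ge4D^{-2}$.* Take $g=3\alpha/2<3/4$. Lemma 2(a) gives $r$ with $|N(J)\cap[r]|\le gr$ and $A_r\le2/3$. Thus $r\delta\ge1/3$. Put

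$$l_0=\max\big(\lambda,\ 16g\log(e/g)/p\big).$$

Since $x\delta\le p$, for $l\ge l_0$ the right side of (4.3) is at least $p/4-p/16-p/8=p/16$. Hence $j_l\ge le^{D/48-1}$. By Lemma 2(b) with $s=0$, the columns $j_l$ with $l\ge l_0$ have total weight at most

$$1/\lfloor e^{D/48-1}\rfloor\le D^{-2}\le\alpha/4.$$

The other columns of $J$ have total weight at most

$$l_0\delta\le\max\big(D^{-2},\ 24\alpha\log(eD^2)/D\big)\le\alpha/4.$$

Thus $b(J)\le\alpha/2$, a contradiction.

*Case 2: $\alpha<4D^{-2}$.* Take $g=8D^{-2}$. Lemma 2(a) gives $r$ with $|N(J)\cap[r]|\le gr$ and

$$A_r\le\alpha D^2/8<1/2.$$

Thus $r\delta>1/2$. For $l\ge\lambda$ we have

$$pg+\frac{g\log(e/g)}l\le\frac{8\delta}D+8\delta\log(eD^2).$$

By (4.1), the right side of (4.3) is then at least $\theta+x\delta/2$. Consequently,

$$j_l\ge l\,e^{r\theta+x/4-1}\ge8D^3e^{r\theta}\,l\qquad(l\ge\lambda).$$

Put $s=\lfloor e^{r\theta}\rfloor+1$ and $h=s\lceil D^3\rceil$. Then $j_l\ge s+hl$ for $l\ge\lambda$. Also $B_s\le sA_r$: this is trivial for $s\ge n$, and otherwise it follows from $(\log s)/r>\theta_2$. Lemma 2(b) gives

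$$\sum_{l\ge\lambda}b_{j_l}\le\frac{B_s}h\le\frac{A_r}{D^3}\le\frac{\alpha}{8D}.$$

By (4.2),

$$\sum_{l<\lambda}b_{j_l}\le\frac{\alpha}{1+1/D}\le\alpha-\frac{\alpha}{2D}.$$

Thus $b(J)\le\alpha$, again a contradiction. ∎

THEOREM 1. *Let the times be independent and exponential with mean 1. There are absolute constants $c,C>0$ such that, for all $m,n$, all supplies and demands, and all $u\ge0$,*

$$\mathbb P\Big(\theta-u\delta<\hat t\le t^*\le\theta+C\delta\log(2+\theta/\delta)+u\delta\Big)\ge1-Ce^{-cu}.$$

*Moreover, (1.2) holds.*

Proof. Take $x=C\log(2+\theta/\delta)+u$ with $C$ large. Since $x\le D\le(2+\theta/\delta)x$, condition (4.1) holds. By Lemmas 5–7 and their counterparts for rows, with probability at least $1-Ce^{-cx}$ no set is short at time $p$. Lemma 1 then gives $t^*\le p$.

The lower bound is Proposition 1. Integrating the two tail bounds gives (1.2). ∎

COROLLARY 1. *For all supplies and demands,*

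$$c(\theta+\delta)\le\mathbb E\hat t\le\mathbb Et^*\le C(\theta+\delta).$$

*Along any sequence of problems with $\theta/\delta\to\infty$, both $t^*/\theta$ and $t^*/\hat t$ tend to 1 in probability.*

Proof. Markov's inequality for a line of weight $\delta$ gives $\mathbb P(t'\le p)\le p/\delta$. Hence $\mathbb E\hat t\ge\delta/2$. The rest follows from Theorem 1. ∎

**5. Exactness of the single-line bound.** Consider a sequence of problems with $m,n\to\infty$, and put

$$\sigma=\max\Big(\frac{\log n}m,\frac{\log m}n\Big).$$

We make the following assumptions.

(A) The ratio $\log m/\log n$ is bounded away from 0 and $\infty$.

(B) For each $\beta>0$ there is $\kappa>0$ such that, eventually, at most $\beta m$ supplies are less than $\kappa/m$ and at most $\beta n$ demands are less than $\kappa/n$.

(C) For each $\gamma>0$,

$$\sqrt n\sum_{a_i>\gamma\sigma}a_i^{3/2}+\sqrt m\sum_{b_j>\gamma\sigma}b_j^{3/2}\longrightarrow0.$$

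We write "w.h.p." for "with probability tending to 1". By (C), eventually $\delta\le\max(\sigma,m^{-1/3},n^{-1/3})$. Hence $\delta\log(mn)\to0$, and a single line is short exactly when it is deficient.

Fix $\varepsilon\in(0,1/2)$. Implied constants may now depend on $\varepsilon$ and on the sequence. Define $p$ and $p'$ by

$$\mathbb P(t'\le p)=\varepsilon,\qquad p'=\lceil\varepsilon^{-2}\rceil p.$$

Taking the union of independent copies of the open cells, we get

$$\mathbb P(t'>p')\le(1-\varepsilon)^{1/\varepsilon^2}\le\varepsilon. \tag{5.1}$$

Since $F(p)\ge1-\varepsilon$, Lemma 3 gives $p=O(\delta\log(mn))\to0$. By (2.1),

$$ne^{-pm}\le F^C(p)\le\log(1/\varepsilon), \tag{5.2}$$

and likewise for rows. In particular, eventually $p\ge\sigma/2$. For the columns put

$$d=mp,\qquad L=\frac1{p\sqrt d}=\frac m{d^{3/2}}.$$

Then $d\ge\log n-O(1)$. We speak of the *sparse case* if $d\le4\log(mn)$, and of the *dense case* otherwise.

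By (A), we can fix $\beta\in(0,1/10)$ with $n^{3\beta}\le\sqrt m$ and $m^{3\beta}\le\sqrt n$. Take $\kappa\le1$ from (B), and put $\nu=\log(4/\beta)$ and $\rho=\beta\kappa/(2\nu)$. Then

$$\mathbb P\big(a(S_{1-e^{-z}})<\rho z\big)\le e^{-(1-2\beta)zm}\qquad(0<z\le1). \tag{5.3}$$

Indeed, let $R=\{i:a_i\ge\kappa/m\}$ and $X=|S_{1-e^{-z}}\cap R|$. We have

$$\mathbb Ee^{-\nu X}=e^{-z|R|}\big(1+(e^z-1)e^{-\nu}\big)^{|R|}\le e^{-(1-3\beta/2)zm}.$$

The event in (5.3) implies $\nu X<\beta zm/2$, so (5.3) follows from Markov's inequality.

Finally, put $g=\rho/6$ and fix $\gamma\in(0,\rho/2]$ with $g/(2\gamma)\ge1+\log(e/g)$. Call a line *heavy* if its weight exceeds $\gamma p$. By (C),

$$\sum_{j\text{ heavy}}b_j\le(\gamma p)^{-1/2}\sum_{j\text{ heavy}}b_j^{3/2}=o(d^{-1/2})=o(pL). \tag{5.4}$$

Thus there are $o(L)$ heavy columns. The heavy columns have total weight $o(1)$, and so do the heavy rows.

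LEMMA 8. *W.h.p., the largest size of a set of columns short at time $p$ is $o(L)$.*

Proof. We first show that w.h.p. no closed rectangle has $a(I),b(J)\ge\rho/2$. Delete the heavy lines from such a rectangle. Both weights remain at least $2g$.

Apply Lemma 2(a), with $1-g$ in place of $g$, to the complement of the remaining set $I$. We obtain $r$ with $k:=|I\cap[r]|\ge gr$ and $a(I\setminus[r])\le g$. Hence $a(I\cap[r])\ge g$ and $k\ge g/(\gamma p)$. Do the same for $J$.

This gives a closed rectangle with $k$ of the first $k/g$ rows and $l$ of the first $l/g$ columns, where $k,l\ge g/(\gamma p)$. As $pkl\ge g(k+l)/(2\gamma)$, the probability that one exists is at most

$$\sum_{k,l\ge g/(\gamma p)}(e/g)^{k+l}e^{-pkl}\le\sum_{k,l\ge g/(\gamma p)}e^{-k-l}\longrightarrow0.$$

Next, put $l_0=\sqrt m$ in the sparse case and $l_0=1$ in the dense case. In both cases

$$\frac{en}{l_0}\,e^{-(1-2\beta)d}\longrightarrow0.$$

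Apply (5.3) with $z=p|J|$ and sum over all $J$ with $l_0\le|J|\le1/p$. For larger $J$, pass to a subset of size $\lfloor1/p\rfloor\ge l_0$. It follows that w.h.p.

$$a(N_p(J))\ge\rho\min(p|J|,1/2)\quad\text{whenever }|J|\ge l_0. \tag{5.5}$$

Assume both conclusions, and let $J$ be short. The rows outside $N_p(J)$ have weight greater than $1/2$, so $b(J)<\rho/2$. If $|J|\ge l_0$, then (5.5) and (5.4) give

$$\rho p|J|<b(J)\le\gamma p|J|+o(pL),$$

whence $|J|=o(L)$. If $|J|<l_0$, we are in the sparse case, where $\sqrt m=o(L)$. ∎

For $q\in[p,p']$, let $E_q(J)$ be the event that

$$a\big(N_q(j)\setminus N_{p'}(J\setminus j)\big)<b_j\quad\text{for all }j\in J.$$

LEMMA 9. *Assume that $L\to\infty$, and let $q\in[p,p']$ be non-random. W.h.p., every set $J$ with $|J|\le L$ for which $E_q(J)$ holds consists of columns that are individually deficient at time $q$.*

Proof. Let $1\le l\le L$, $\pi=1-e^{-q}$ and $\pi_l=\pi e^{-(l-1)p'}=\pi(1-\zeta)$. Then

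$$\pi m=O(d),\qquad \zeta=O\Big(\frac l{L\sqrt d}\Big)=o(1).$$

We claim that, uniformly in $l$,

$$G(\pi_l)\le G(\pi)\exp\Big(O\Big(\frac{l\sqrt{\log L}}L\Big)\Big)+o(1). \tag{5.6}$$

For any set $S$ of rows,

$$\frac{\mathbb P(S_{\pi_l}=S)}{\mathbb P(S_\pi=S)}=(1-\zeta)^{|S|}\Big(1+\frac{\zeta\pi}{1-\pi}\Big)^{m-|S|}\le\exp\frac{\zeta(\pi m-|S|)}{1-\pi}.$$

Let $\Lambda\ge1$. By Chernoff's inequality, $\pi m-|S_{\pi_l}|\le\zeta\pi m+\sqrt{2\pi m\Lambda}$ except with probability at most $e^{-\Lambda}$. Hence

$$f_j(\pi_l)\le f_j(\pi)\exp\big(O(l\sqrt\Lambda/L)\big)+e^{-\Lambda}.$$

In the sparse case, sum this over all columns with $\Lambda=2\log n=O(\log L)$. In the dense case, sum it over the heavy columns with $\Lambda=2\log L$. Since $\pi_l\ge1-e^{-p/2}$, inequality (5.3) with $z=p/2$ shows that the other columns then contribute at most $ne^{-2d/5}=o(1)$. This proves (5.6).

Now let $|J|=l$. By Lemma 4, $\mathbb P(E_q(J))\le\prod_{j\in J}f_j(\pi_l)$. The event that all columns of $J$ are deficient at time $q$ is contained in $E_q(J)$ and has probability $\prod_{j\in J}f_j(\pi)$. As $f_j(\pi_l)\ge f_j(\pi)$, the assertion of the lemma fails with probability at most

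$$\sum_{l\le L}\ \sum_{|J|=l}\Big(\prod_{j\in J}f_j(\pi_l)-\prod_{j\in J}f_j(\pi)\Big)\le\sum_{l\le L}\frac{G(\pi_l)^l-G(\pi)^l}{l!}.$$

By (5.2), $G(\pi)$ is bounded. For $l\le\sqrt L$, (5.6) gives $G(\pi_l)\le G(\pi)+o(1)$, so these terms sum to at most $e^{G(\pi)+o(1)}-e^{G(\pi)}=o(1)$. For $l>\sqrt L$ it gives $G(\pi_l)\le L^{o(1)}$, so these terms sum to at most $\sum_{l\ge1}(eL^{-1/2+o(1)})^l=o(1)$. ∎

THEOREM 2. *Let the times be independent and exponential with mean 1. If $m,n\to\infty$ and* (A), (B), (C) *hold, then $\mathbb P(t^*=t')\to1$.*

Proof. By (5.1), $p<t'\le p'$ with probability at least $1-2\varepsilon$. If $t^*>t'$, some set is short at time $t'$, by Lemma 1. Since $\varepsilon$ is arbitrary, it suffices by symmetry to show that $\mathbb P(H)\to0$, where $H$ is the event that $p<t'\le p'$ and some set of columns is short at time $t'$.

Such a set is also short at time $p$. Passing to subsequences, we may assume that $L$ is bounded or tends to infinity. In the first case Lemma 8 finishes the proof, so let $L\to\infty$.

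Fix an integer $M$. By (5.2), we can choose $p=q_0\le\dots\le q_M=p'$ with

$$F^C(q_k)-F^C(q_{k+1})\le M^{-1}\log(1/\varepsilon).$$

The times $\tau(j)$ of single columns are independent. Therefore two of them lie in a common interval $(q_k,q_{k+1}]$ with probability at most $M^{-1}\log^2(1/\varepsilon)$.

Suppose that $H$ occurs, together with the conclusions of Lemma 8 and of Lemma 9 at $q_0,\dots,q_{M-1}$. Let $J$ be an inclusion-minimal set of columns short at time $t'$. Then $2\le|J|\le L$.

For $j\in J$, the set $J\setminus j$ is not short, and $a(N_{t'}(J\setminus j))<1/2$. Hence $a(N_{t'}(J\setminus j))\ge b(J\setminus j)$. Subtracting, we obtain

$$a\big(N_{t'}(j)\setminus N_{t'}(J\setminus j)\big)<b_j\qquad(j\in J).$$

Take $k$ with $q_k<t'\le q_{k+1}$. The last inequalities imply $E_{q_k}(J)$. By Lemma 9, $q_k<\tau(j)\le t'\le q_{k+1}$ for every $j\in J$, so two column times lie in one interval.

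Thus $\limsup\mathbb P(H)\le M^{-1}\log^2(1/\varepsilon)$ for every $M$. ∎

COROLLARY 2. *Let $(\xi_i)$ and $(\eta_j)$ be i.i.d. sequences of positive random variables, independent of the times, with $\mathbb E\xi_1^{3/2}<\infty$ and $\mathbb E\eta_1^{3/2}<\infty$. Let the supplies be proportional to $\xi_1,\dots,\xi_m$ and the demands to $\eta_1,\dots,\eta_n$. If $m,n\to\infty$ with $m/n$ bounded away from 0 and $\infty$, then $\mathbb P(t^*=t')\to1$.*

Proof. By the strong law of large numbers, (B) holds almost surely. The same law shows that, almost surely, for each $\gamma'>0$,

$$\frac1m\sum_{i\le m}\xi_i^{3/2}\,\mathbf 1\{\xi_i>\gamma'\log n\}\to0,$$

and likewise for $\eta$. This gives (C). Apply Theorem 2 conditionally on the supplies and demands. ∎

**6. Examples.** In the first two examples there are $k$ large rows of supply $(1-1/k)/k$, $k^2$ small rows of supply $k^{-3}$, and $n$ equal demands. We let $k\to\infty$. In both, $\delta\sim1/k$.

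*Example 1: single lines do not suffice.* Let $n=k^3$. At time $2/k$, a large row needs at most $k^2$ open cells and has about $2k^2$ on average. Every other line needs one open cell and has at least $k$ on average. Chernoff's inequality gives $F(2/k)\to0$, so $\mathbb Et'=O(1/k)$ by Lemma 3.

On the other hand, $B_{k-1}>(k-1)A_k$, so $\theta\ge\log(k-1)/k$. By (1.2), $\mathbb Et^*/\mathbb Et'\ge c\log k$.

*Example 2: the logarithm in (1.2) is necessary.* Let $n=\lfloor k^2/\log k\rfloor$. We first check that

$$\theta\le(\log k+1)/k. \tag{6.1}$$

At the time on the right, a column has on average $k\log k+k-O(\log^2k)$ open cells in small rows, and $k\log k+O(1)$ are enough. A row has on average about $k$ open cells and needs $O(k/\log k)$. By Chernoff's inequality $F\to0$ at this time, which bounds $\theta_1$.

If $B_s>sA_r$, then $s\le n$ and $sA_r<1$. For $r\le k$ use $A_r\ge k^{-r/k}$. For $k<r\le2k$ use $A_r\ge1/(2k)$. For $r>2k$ use $n\le k^2$. In each case $(\log s)/r\le(\log k+1)/k$. If $A_r>rB_s$ with $r\ge2$, then $s>n/2$, so $(\log r)/s=o(1/k)$. This proves (6.1).

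Now put $y=\frac12\log\log k$ and $p=(\log k+y)/k$. Let $J$ be the set of columns with no open cell in a large row at time $p$, and put $z=p|J|$. We have $\mathbb Ez\sim e^{-y}$. Given $J$, each small row lies in $N_p(J)$ independently with probability $1-e^{-z}$. By Chebyshev's inequality, except with probability $O(k^{-1/2})$, we have $e^{-y}/2\le z\le2e^{-y}$ and

$$a(N_p(J))\le\frac zk\Big(1-\frac z3\Big)(1+k^{-1/2})<\frac zk\Big(1-\frac y{\log k}\Big)\le b(J).$$

Then $t^*>p$. Together with (6.1), this gives

$$\mathbb Et^*-\theta\ge\big(\tfrac12-o(1)\big)\,\delta\log\log k,$$

while $\log(2+\theta/\delta)\le(1+o(1))\log\log k$.

*Example 3: the exponent $3/2$ is sharp.* Let $m=n$ and $b_j=1/n$. Put $v=\lceil\omega n^{2/3}\rceil$, where $\omega\to\infty$ and $\omega\le\log n$. Let $a_1=a_2=v/n$, and let the other supplies be equal.

Conditions (A) and (B) hold. The expression in (C) is asymptotic to $2\omega^{3/2}$, which may grow as slowly as we please. The moments $n^{-1}\sum_i(na_i)^q$ are bounded for every $0<q<3/2$.

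Choose $p$ with $\pi=1-e^{-p}=(v+\omega\sqrt v)/n$. W.h.p. each of the first two rows has at least $v$ open cells, and every line has at least two. Hence $t'\le p$.

However, $|N_p(\{1,2\})|$ is binomial with variance $O(v)$ and mean

$$n(2\pi-\pi^2)\le2v+(2\omega-\omega^{3/2})\sqrt v.$$

W.h.p. it is less than $2v$, so the two rows together are deficient. Thus $\mathbb P(t^*=t')\to0$.

**7. Some remarks.** Suppose that the times are independent with any common continuous distribution function $W$. The numbers $-\log(1-W(t_{ij}))$ are exponential and, almost surely, stand in the same order as the $t_{ij}$. The cells at which $t'$, $\hat t$ and $t^*$ are attained depend only on this order. Hence Theorem 2 and Corollary 2 hold unchanged, and Theorem 1 holds on the transformed scale.

Equivalently, Theorem 1 locates the edge probability at which a binomial random bipartite graph first supports a solution of (1.1).

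Under the assumptions of Theorem 2, the difficulty with large costs in [7] disappears. Put $c_{ij}=0$ if $t_{ij}\le t'$ and $c_{ij}=1$ otherwise. With probability tending to 1, the optimal solutions of this single classical transportation problem are exactly those of Problem T.

Two limitations should be stated. When $\theta=O(\delta)$, Theorem 1 determines $\mathbb Et^*$ only up to a constant factor. Conditions (A)–(C) are sufficient for $t^*=t'$ w.h.p., and we do not claim that they characterize the data for which this holds.

## SUMMARY

The time transportation problem is studied for independent standard exponential times. For arbitrary supplies and demands of total 1, the expected minimum time is $\theta+O(\delta\log(2+\theta/\delta))$. Here $\delta$ is the largest supply or demand, and $\theta$ is determined by single lines and by sets of largest lines. The order of the error term is best possible. If $\log m$ and $\log n$ are comparable, few lines are far below the average weight, and a Lindeberg-type condition of order $3/2$ holds, then Grabowski's lower bound equals the minimum time with probability tending to 1. The exponent $3/2$ in this condition is sharp.
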